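# Decentralized Ride-Sharing with a Small Service Fee: Capacity-Independent Social Optimality for Ordered Rides on Two-Way Roads without Time Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** When commuters choose their own partners, the rule for splitting a fare decides which groups form. For vehicles with $K$ seats, equal and proportional cost-sharing keep stable outcomes within a factor $O(\log K)$ of the minimum total cost. This paper shows that an arbitrarily small service fee can remove the dependence on $K$. We consider two-way road networks without time windows, and *ordered* rides, which collect all passengers and then deliver them in the same or the reverse order. When the destination or the source is common, this does not restrict the routes. For every $\varepsilon\in(0,1]$, we construct a fee of at most $\varepsilon$ times the cost of a ride, computed without knowledge of any commuter outside the ride. If cost plus fee is split equally or proportionally, then stable assignments exist, and each costs $O(1/\varepsilon)$ times the optimum. The hidden constant is large but absolute. We also prove lower bounds for all local, symmetric mechanisms without cyclic preferences. In this class, $O(1/\varepsilon)$ is optimal for large $K$, exact budget balance forces a ratio of $\Omega(\log K/\log\log K)$, and no fixed fee rate gives a bounded ratio if arbitrary routes are allowed.

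## I. Introduction

Chau, Shen and Zhou [1] study ride-sharing in which no operator assigns the passengers. Commuters accept a cost-sharing rule and regroup until no further change pays. For pairs, the authors bound the cost of the resulting assignment by $3/2$ times the optimum, and they leave larger groups for future work.

The known theory for larger groups treats the cost of a ride as an arbitrary monotone set function. The loss is then logarithmic in the capacity [2], and no computationally tractable mechanism does better unless P = NP [3]. Actual costs, however, come from routes. We ask whether a fare rule that sees only the passengers of one vehicle can use this geometry to keep the loss bounded at every capacity.

For ordered rides on two-way roads without time windows, we give an answer in three parts.

### A. Budget Balance

Geometry alone is not enough. A large group refuses a short detour for a much smaller group, which then needs a vehicle of its own. Theorem 2 shows that the resulting loss is unbounded for every budget-balanced mechanism that is local, symmetric and free of cyclic preferences. This holds even on a star network with one destination.

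### B. Service Fees

Theorem 1, our main result, shows that a fee of at most an $\varepsilon$ fraction of the cost brings *every* stable assignment within $O(1/\varepsilon)$ of the optimum. The bound is independent of the capacity, the number of commuters and the network. The fee is partly waived for groups that collect suitable nearby commuters. By Theorem 2, the order $1/\varepsilon$ is best possible in the above class once $K$ is large.

### C. Order of Drop-Offs

Some restriction on routes is necessary. Theorem 3 shows that, with arbitrary routes and any fixed fee rate, every mechanism in the class has ratio $\Omega(\sqrt{\log K})$.

*Outline:* Sec. II reviews earlier work. Secs. III and IV define the model and the mechanism. Sec. V states the bounds and proves the main one, and Sec. VI shows how to reach a stable assignment. The lower bounds are proved in the appendix.

## II. Related Work

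The closest results are those of Chau and Elbassioni [2], who obtain the ratio $\Theta(\log K)$ for equal and proportional cost-sharing under general monotone costs, and the conditional lower bound of Chau, Elbassioni and Zhou [3]. Fielbaum et al. [4] design ride-pooling protocols under which an optimal assignment is an equilibrium, for notions weaker than the stability used here. They also note that equal sharing imitates the greedy set cover algorithm [5]. We know of no earlier capacity-independent bound on all stable assignments in our setting, even for a common destination.

Overcharging is an established tool for improving Nash equilibria in network and scheduling games [6], [7]. In [7], as here, the overcharge may depend on the set of users. The exchange of stability for efficiency in Corollary 1 was studied for matchings in [8].

Several ingredients of our proofs are borrowed. A common ranking of coalitions yields stability [9], and the first step of our lower bounds is a preference-alignment argument in the spirit of Pycia [10]. Cutting tours and bounding the optimum by a radial term and a connection term follow Haimovich and Rinnooy Kan [11]. Lemma 6 is inspired by moat packing [12] and by Schul's multiscale charging argument for rectifiable curves [13]. We prove every statement that we use.

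## III. Model and Notations

| Symbol | Definition |
|---|---|
| $\mathcal N$, $K$ | Commuters and vehicle capacity |
| $c_i$, $c(G)$ | Standalone cost of $i$ and ride cost of $G$ |
| $\rho(i,j)$ | Distance between two trips |
| $\lambda(G)$, $\varphi(G)$ | Cost and fare of $G$ per unit of weight |
| $\hat{\mathcal M}$, $\mathcal M^*$ | Stable and optimal assignments |

### A. Sharable Rides

The road network is a connected undirected graph with shortest-path costs $d$. Commuter $i\in\mathcal N$ has a source $v_i^{\rm s}$, a destination $v_i^{\rm d}$ and a standalone cost $c_i=d(v_i^{\rm s},v_i^{\rm d})>0$. Unlike [1], we allow neither one-way roads nor time windows.

**Definition 1 (Ordered Ride).** An ordered ride for a set $G$ visits the sources of its members in some order, and then their destinations. It is a *combined* ride if the destinations come in the same order, and a *hitchhiking* ride if they come in reverse. The least cost of an ordered ride for $G$ is $c(G)$.

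For two commuters, these are the ride types of [1]. If all commuters share a destination, or all share a source, any route can be shortcut to an ordered ride.

**Definition 2 (Assignment).** A *group* is a nonempty set of at most $K$ commuters. An *assignment* $\mathcal M$ is a partition of $\mathcal N$ into groups, and its cost is $c(\mathcal M)=\sum_{G\in\mathcal M}c(G)$. A *social optimum* $\mathcal M^*$ is an assignment of least cost.

### B. Distances between Trips

Let $\rho(i,j)=d(v_i^{\rm s},v_j^{\rm s})+d(v_i^{\rm d},v_j^{\rm d})$. This is a pseudometric, and
$$|c_i-c_j|\le\rho(i,j).\tag{1}$$
The *length* of an ordering of commuters is the sum of $\rho$ over consecutive pairs. We write $\operatorname{len}(X)$ for the least length of an ordering of $X$, and $\operatorname{mst}(X)$ for the length of a minimum spanning tree on $X$. The set of commuters within distance $r$ of $X$ is $B(X,r)$.

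**Lemma 1.** The function $c$ is monotone, and:

1. $\operatorname{len}(G)\le c(G)$.
2. If an ordering of $G$ has length $\ell$ and $i$ is either of its ends, then $c(G)\le\ell+c_i$.
3. If $a\in S$, then $c(S\cup P)\le c(S)+2\operatorname{mst}(P\cup\{a\})$.

*Proof.* Monotonicity follows by shortcutting. A ride costs the length of its ordering plus the leg from the last source to the first destination. This gives 1, and the hitchhiking ride that collects $i$ last gives 2.

For 3, double the tree to get a closed walk from $a$ through $P\setminus S$. Take the best ride for $S$. At $v_a^{\rm s}$, insert this walk through the sources. At $v_a^{\rm d}$, insert it through the destinations, in reverse if the ride is hitchhiking. Shortcutting gives an ordered ride for $S\cup P$. ∎

## IV. Decentralized Ride-Sharing Mechanisms

### A. Fair Cost-Sharing and Stability

A mechanism sets a payment $p_i(G)$ for each member $i$ of each group $G$. We call it:

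- *local* if the payments in $G$ depend only on $K$, the network and the trips of the members of $G$;
- *symmetric* if $i$ and $j$ pay the same whenever a symmetry of the network, possibly the identity, permutes the trips of $G$ and maps the trip of $i$ to that of $j$;
- *$\varepsilon$-balanced* if $c(G)\le\sum_{i\in G}p_i(G)\le(1+\varepsilon)c(G)$ for every group;
- *acyclic* if no instance has groups $G_1,\dots,G_s,G_{s+1}=G_1$, with $s\ge2$, such that for each $h$ some member of $G_h\cap G_{h+1}$ pays strictly less in $G_{h+1}$ than in $G_h$.

Acyclicity is the condition under which the algorithms of [1] and [3] are shown to converge.

**Definition 3 (Stable Assignment).** A group *blocks* an assignment if each of its members would pay strictly less in that group. An assignment $\hat{\mathcal M}$ is *stable* if no group blocks it. Its *social optimality ratio* is $c(\hat{\mathcal M})/c(\mathcal M^*)$.

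We treat two fair rules together. Take $w_i=1$ for all $i$ (equal cost-sharing) or $w_i=c_i$ for all $i$ (proportional cost-sharing). Put
$$w(G)=\sum_{i\in G}w_i,\qquad \lambda(G)=\frac{c(G)}{w(G)}.$$
Without a fee, $i$ pays $w_i\lambda(G)$.

**Example.** Take $M\ge2$ sources at mutual distance $1/M$, each at distance $1$ from an airport. Source $j$ has $(2M)^j$ commuters, and all of them fit in one vehicle, which costs less than $2$. Adding other sources to the largest one raises its cost by a factor of at least $1+1/M$, and its head count by a smaller factor. Without a fee, the largest source therefore travels by itself. The same then holds for the next largest, and the stable cost is $M$.

### B. The Fee Mechanism

Fix $\varepsilon\in(0,1]$ and set
$$\eta=\frac{\varepsilon}{8},\qquad C=2001,\qquad \kappa=\frac{\eta}{12C^2},\qquad R_a=\kappa c_a\quad(a\in\mathcal N).$$

A group will earn a discount by adding nearby commuters to a cheap core. A local rule cannot check that nobody nearby was left behind. It can, however, make the discount grow with each commuter collected, so that the cheapest group leaves nobody behind in the region that it selects. The next definitions specify these regions.

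**Definition 4 (Patch).** A *patch* at a commuter $a$ consists of an integer *depth* $k\ge0$ and a set $A$. Its *scale* is $s=2^{-k}R_a$. If $k=0$, then $A=\{a\}$. If $k\ge1$, then:

1. $A\subseteq B(a,R_a-s)$;
2. $CR_a\le\operatorname{mst}(A)\le(C+1)R_a$;
3. $A\subseteq B(X,s)$ for some $X\subseteq A$ with $\operatorname{len}(X)\le R_a$.

Thus a patch of positive depth is a long tree lying close to a short path.

**Definition 5 (Sweep).** Let $\varnothing\ne S\subseteq U$. A *sweep of $U$ from $S$* starts with $U_1=U$. Step $j$ chooses an *anchor* $a_j\in S\cap U_j$ and a patch $A_j\subseteq U_j$ at $a_j$, of depth $k_j$ and scale $s_j$. It then removes the *halo* $P_j$:
$$P_j=U_j\cap B(A_j,s_j/2),\qquad U_{j+1}=U_j\setminus P_j.$$
The sweep ends at the first $q$ with $\sum_{j\le q}c_{a_j}\ge c(S)/4$. Step $j$ is *thorough* if $U_j$ contains no deeper patch at $a_j$.

Write $(n_1,\dots,n_{2q})=(k_1+1,|P_1|,\dots,k_q+1,|P_q|)$. The *score* of the sweep is
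$$\theta=\sum_{h=1}^{2q}2^{-(n_1+\dots+n_h)}\in(0,1).$$
If two such sequences first differ at a position present in both, the one with the larger entry has the strictly smaller score.

**Definition 6 (Certificate).** A set $S$ is *compact* if $c(S)\le5c_i/\eta$ for all $i\in S$. A group $G$ is *loaded* if $c(G)\le\frac{20}{\eta K}\sum_{i\in G}c_i$. A *certificate* for $G$ is a pair $(S,\theta)$ such that:

1. the *core* $S\subseteq G$ is nonempty and compact, and $c(G)\le(1+\eta)c(S)$;
2. $\theta$ is the score of a sweep of $G$ from $S$, or $G$ is loaded and $\theta=0$.

Its *value* is $(1+\eta+\eta\theta)\lambda(S)$.

**Definition 7 (Fee Mechanism).** Let $\varphi(G)$ be the minimum of $(1+\varepsilon)\lambda(G)$ and the values of all certificates for $G$. Member $i$ pays $p_i(G)=w_i\varphi(G)$.

A core satisfies $\lambda(G)\le(1+\eta)\lambda(S)$, so
$$\lambda(G)\le\varphi(G)\le(1+\varepsilon)\lambda(G).\tag{2}$$
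Hence every ride, including a standalone one, carries a fee of at most $\varepsilon c(G)$, and cost plus fee is split by the original fair rule. The mechanism is local, symmetric and $\varepsilon$-balanced. It is acyclic because every commuter ranks groups by $\varphi$.

## V. Bounds on Social Optimality Ratio

**Theorem 1.** Consider ordered rides on any two-way road network without time windows. Let $K\ge1$ and $\varepsilon\in(0,1]$. Under the fee mechanism, with equal or proportional weights, a stable assignment exists. Every stable assignment satisfies
$$\frac{c(\hat{\mathcal M})}{c(\mathcal M^*)}\le\min\Big\{\frac{C_0}{\varepsilon},\ (1+\varepsilon)(1+\ln K)\Big\},$$
where $C_0$ is an absolute constant.

Existence is proved in Sec. VI. For the bound, we first show that each group of a stable assignment is loaded or empties the surroundings of its patches. We then charge the patches to the optimum.

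### A. The Cheapest Group

**Lemma 2.** Every group $T$ contains a compact group $S$ with $\lambda(S)\le(1+4\eta)\lambda(T)$.

*Proof.* Take an ordering of $T$ of length $\ell\le c(T)$ and scan it forward. When the length from the start of the current block to commuter $j$ is at least $c_j/\eta$, cut the link before $j$, charge $c_j$, and start a new block at $j$. These charges total at most $\eta\ell$. Independently, scan the original ordering backward in the same way.

Consider the blocks formed by both sets of cuts. Each $i$ is within length $c_i/\eta$ of both ends of its block. By Lemma 1 and (1), a block of length $\ell'$ containing $i$ costs at most $2\ell'+c_i\le5c_i/\eta$. So every block is compact.

If there is no cut, take $S=T$. Otherwise every block has an end at a cut link, and we apply Lemma 1(2) at that end. A cut link $jj'$ charged to $j$ has $c_j+c_{j'}\le\rho(j,j')+2c_j$. The blocks therefore cost at most $\ell+4\eta\ell$ in total. Their weights sum to $w(T)$, so one of them is as required. ∎

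**Lemma 3.** Let $a\in U$. There is a deepest patch at $a$ contained in $U$. The halo $P$ in $U$ of any such patch satisfies
$$P\subseteq B(a,R_a),\qquad 2\operatorname{mst}(P\cup\{a\})\le\eta c_a/2.$$

*Proof.* Write $R=R_a$. Depth $0$ is available. If $s$ is below the least positive distance in $U$, condition 3 of Definition 4 gives $\operatorname{mst}(A)\le R$, contrary to condition 2. So the depths are bounded.

Let $A$ be a deepest patch, with scale $s$. It has an ordering of length at most $2(C+1)R$. Split this into at most $2C+3$ pieces $X$ of length at most $R$. The halo is the union of the sets $P_X=U\cap B(X,s/2)$, each of which lies in $B(a,R-s/2)$.

We claim that $\operatorname{mst}(P_X)<CR$. Otherwise, start from $X$ and add the points of $P_X$ one at a time. Each addition raises $\operatorname{mst}$ by at most $s/2\le R$. The first set to reach $CR$ is then a patch of scale $s/2$, contradicting the choice of $A$.

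Join the trees of the sets $P_X$, a tree of $A$, and one edge from $a$ to $A$. This gives
$$\operatorname{mst}(P\cup\{a\})\le(2C+3)CR+(C+2)R\le3C^2R=\eta c_a/4.\qquad∎$$

For a nonempty set $U$, let $\lambda^*(U)$ be the least value of $\lambda$ over the groups contained in $U$.

**Lemma 4.** Let $S\subseteq U$ be a compact group with $\lambda(S)\le2\lambda^*(U)$. Any initial sequence of thorough steps, possibly empty, extends by thorough steps to a sweep of $U$ from $S$. If $\theta$ is the score of this sweep, some group in $U$ has the certificate $(S,\theta)$ or $(S,0)$.

*Proof.* By Lemmas 1 and 3, a thorough step has $c(P_j)\le2c_{a_j}$. Suppose the halos exhaust $S$ while $\sum_jc_{a_j}<c(S)/4$. The nonempty sets $S\cap P_j$ then partition $S$ at total cost below $c(S)/2$. One of them has $\lambda$ below $\lambda(S)/2\le\lambda^*(U)$, which is impossible. So an anchor is always available. Each step removes a commuter, so the sweep ends.

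Let $G'=S\cup P_1\cup\dots\cup P_q$. Since $c_{a_q}\le c(S)$, we have $\sum_jc_{a_j}\le\frac54c(S)$. Lemmas 1(3) and 3 then give $c(G')\le(1+\eta)c(S)$.

If $|G'|\le K$, the same steps form a sweep of $G'$ with the same halos. Thus $(S,\theta)$ is a certificate for $G'$.

Otherwise choose $S\subseteq G''\subseteq G'$ with $|G''|=K$, and let $c_{\min}=\min_{i\in S}c_i$. By Lemma 3 and (1), every member of $G''$ has $c_i\ge c_{\min}/2$. Compactness gives $c(G'')\le2c(S)\le10c_{\min}/\eta$. So $G''$ is loaded and has the certificate $(S,0)$. ∎

**Lemma 5.** Let $G$ minimize $\varphi$ over the groups in $U$, and suppose $G$ is not loaded. Then there are a set $S\subseteq G$ with $c(G)\le2c(S)$ and a sweep of $U$ from $S$ whose halos all lie in $G$.

*Proof.* Write $\lambda^*=\lambda^*(U)$. By Lemmas 2 and 4,
$$\varphi(G)\le(1+2\eta)(1+4\eta)\lambda^*<(1+\varepsilon)\lambda^*\le(1+\varepsilon)\lambda(G).$$
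So $\varphi(G)$ is the value of a certificate $(S,\theta)$, and $\lambda(S)\le2\lambda^*$. As $G$ is not loaded, $\theta>0$ is the score of a sweep of $G$ from $S$.

Replay this sweep in $U$. We claim that every step is thorough in $U$ and has the same halo as in $G$. Suppose step $j$ is the first to fail. If $U_j$ contains a deeper patch at $a_j$, replace $A_j$ by a deepest one. Otherwise keep $A_j$, whose halo in $U_j$ must then be strictly larger. Complete the sweep by Lemma 4.

The new sequence agrees with the old one in its first $2j-2$ entries and is larger at the first difference. Its score is therefore below $\theta$. Lemma 4 gives a group in $U$ with a certificate of the same core and strictly smaller value. This contradicts the choice of $G$. ∎

### B. Packing Patches

Patches of very different scales can lie along the same part of an optimal route. A direct charging argument would therefore pay for that part once per scale. In the next lemma, a point that has been charged four times passes further charges to a coarse outline of one of the sets that charged it.

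**Lemma 6.** Let $(V,\delta)$ be a finite pseudometric space with a spanning tree of length $\ell$, and let $o\in V$. Suppose finitely many nonempty sets $A_t,Z_t\subseteq V$ and scales $s_t>0$ satisfy:

1. $\delta(o,A_t)\ge s_t$;
2. $\delta(A_t,A_u)\ge\min\{s_t,s_u\}/2$ for $t\ne u$;
3. every point of $A_t$ is within $2s_t$ of $Z_t$.

Let $n_t(r)$ be the number of components of $A_t$ when points at distance at most $r$ are joined. Then
$$\sum_t\int_0^{s_t}n_t(r)\,dr\le800\Big(\ell+\sum_ts_t|Z_t|\Big).$$

*Proof.* Fix a small $\sigma>0$. View $V$ as a complete weighted graph, subdivide the tree edges into pieces of length at most $\sigma$, and extend $\delta$ by shortest paths. Place a *token* of size $\sigma$ on each vertex of the subdivided tree. For each $t$, also place a token of size $s_t$ on each point of $Z_t$. Write $|y|$ for the size of token $y$. With the fewest possible subdivisions, the total size is at most
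$$W=\ell+|V|\sigma+\sum_ts_t|Z_t|.$$

The *zone* of $t$ consists of the points within $s_t/10$ of $A_t$. If $y$ lies in the zones of distinct $t,u$ with $s_t\le s_u$, then condition 2 gives
$$\delta(y,A_u)\ge\tfrac25s_t,\quad\text{and hence}\quad s_u\ge4s_t.\tag{3}$$
Say that $y$ *sees* $u$ if it lies in the zone of $u$ and $s_u\ge2|y|$. Among the indices that it sees, $y$ *serves* the four of smallest scale, or all of them if there are fewer.

Fix $u$, a radius $r\in[5\sigma,s_u/20]$, and a component $Q$ of $A_u$ at threshold $4r$. Call a token $y$ *good* if
$$|y|\le r/5\qquad\text{and}\qquad|\delta(y,Q)-r|\le5|y|.$$
The tree path from $Q$ to $o$ contains a good token, because $\delta(\cdot,Q)$ goes from $0$ to above $r$ in steps of at most $\sigma$. Every good token has $\delta(y,Q)\le2r$, so it sees $u$.

We claim that a good token $y$ of maximum size serves $u$. Otherwise, let $t$ and $t'$ be the first and fourth indices that it serves. By (3),
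$$2r\ge\delta(y,A_u)\ge\tfrac25s_{t'}\ge\tfrac25\cdot64s_t,$$
so $s_t\le r/5$. By condition 3, some token $y'$ of size $s_t$ lies within $2.1s_t$ of $y$. Since $s_t\ge2|y|$,
$$|\delta(y',Q)-r|\le5|y|+2.1s_t\le5s_t.$$
So $y'$ is a larger good token, which proves the claim.

Distinct components are more than $4r$ apart. They therefore yield distinct tokens, each with $\delta(y,Q)=\delta(y,A_u)$. Hence
$$n_u(4r)\le\#\{y:\ y\text{ serves }u,\ |\delta(y,A_u)-r|\le5|y|\}.$$
A token is counted for at most four indices $u$, and for each of them on an interval of radii of length at most $10|y|$. Integrating and summing gives
$$\sum_u\int_{5\sigma}^{s_u/20}n_u(4r)\,dr\le40W.$$
Let $\sigma\to0$, use $n_u(4r)\ge n_u(20r)$, and change variables. ∎

### C. Proof of the Bound in Theorem 1

Sort the groups of $\hat{\mathcal M}$ by nondecreasing $\varphi$. Each group $G$ minimizes $\varphi$ within the union $U$ of itself and all later groups, since a cheaper group in $U$ would block.

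*Loaded groups.* Monotonicity gives $\sum_{i\in\mathcal N}c_i\le Kc(\mathcal M^*)$. So the loaded groups cost at most $(20/\eta)c(\mathcal M^*)$ in total.

*Other groups.* For each other group, take the sweep from Lemma 5. Then
$$c(G)\le2c(S)\le8\sum_jc_{a_j}=\frac8\kappa\sum_jR_{a_j}.\tag{4}$$
List the patches of all these sweeps in order. Let patch $A_t$ have anchor $a_t$ and scale $s_t$, and put $R_t=R_{a_t}$. Each halo is taken in the whole remaining population and is unavailable to later steps and later groups. Therefore
$$\rho(A_t,A_u)>s_t/2\qquad\text{for }t<u.\tag{5}$$

Add a point $o$ to $\mathcal N$, and define
$$\delta(i,o)=c_i,\qquad\delta(i,j)=\min\{\rho(i,j),c_i+c_j\}.$$
This is a pseudometric by (1). Joining a shortest ordering of each optimal group to $o$ gives a spanning tree of length $\ell\le2c(\mathcal M^*)$.

*Patches of depth zero.* For two such patches $t<u$, inequalities (5) and (1) give $R_t\le2\rho(a_t,a_u)$ and $R_u\le3\rho(a_t,a_u)$. So each of these anchors $a_t$ is at $\delta$-distance at least $R_t/3$ from the others and from $o$. Doubling the spanning tree gives a tour of these anchors and $o$ of length at most $2\ell$. Hence $\sum R_t\le6\ell$ over these patches.

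*Patches of positive depth.* Each member $i$ of $A_t$ has $c_i\ge(1-\kappa)c_{a_t}>s_t$. Together with (5), this gives conditions 1 and 2 of Lemma 6. It also shows that $n_t(r)$ is the same under $\rho$ and $\delta$ for $r\le s_t$.

Let $X_t$ be the set in condition 3 of Definition 4. Cut its shortest ordering into at most $R_t/s_t+1$ pieces of length at most $s_t$, and put one point of each piece in $Z_t$. Condition 3 of Lemma 6 then holds, and $s_t|Z_t|\le R_t+s_t\le\frac32R_t$.

In a minimum spanning tree of $A_t$, the edges of length at most $s_t$ form a forest of length $\int_0^{s_t}(n_t(r)-n_t(s_t))\,dr$. Every component of this forest meets $X_t$, so adding the path through $X_t$ connects $A_t$. Thus
$$\int_0^{s_t}n_t(r)\,dr\ge\operatorname{mst}(A_t)-R_t\ge2000R_t.$$
Lemma 6 gives $2000\sum R_t\le800\ell+1200\sum R_t$. Hence $\sum R_t\le\ell$ over these patches.

Combining the two kinds of patches with (4), and adding the loaded groups, we obtain
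$$c(\hat{\mathcal M})\le\Big(\frac{20}\eta+\frac{112}\kappa\Big)c(\mathcal M^*)=\frac{C_0}{\varepsilon}\,c(\mathcal M^*).$$

*The logarithmic bound.* This is the usual greedy argument [5]. Fix $G\in\mathcal M^*$, and let $T_x$ contain its members who pay more than $x$ per unit of weight in $\hat{\mathcal M}$. Since $T_x$ does not block, (2) gives $w(T_x)\le(1+\varepsilon)c(G)/x$. Since no singleton blocks and $\lambda(\{i\})\le K\lambda(G)$ for $i\in G$, the set $T_x$ is empty for $x\ge(1+\varepsilon)K\lambda(G)$. Using also $w(T_x)\le w(G)$, the members of $G$ pay
$$\int_0^\infty w(T_x)\,dx\le(1+\varepsilon)(1+\ln K)\,c(G).$$
Payments cover costs, so summing over $G$ completes the proof. ∎

**Corollary 1.** In the setting of Theorem 1, consider equal or proportional cost-sharing with no fee. Some assignment of cost at most $(C_0/\varepsilon)c(\mathcal M^*)$ admits no group that lowers every member's payment by a factor greater than $1+\varepsilon$.

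*Proof.* Take a stable assignment of the fee mechanism. Every group $T$ has a member whose assigned group $G$ satisfies $\varphi(G)\le\varphi(T)$. By (2), $\lambda(G)\le(1+\varepsilon)\lambda(T)$. ∎

### D. Lower Bounds

**Theorem 2.** Let $M\ge2$ be an integer, $0\le\varepsilon\le1/M$ and $K\ge3(16M)^M$. For every local, symmetric, acyclic and $\varepsilon$-balanced mechanism, some instance on a star network with a common destination has a stable assignment of ratio at least $M/64$. The worst-case ratio of such a mechanism is therefore
$$\Omega\Big(\min\Big\{\frac1\varepsilon,\ \frac{\log K}{\log\log K}\Big\}\Big).$$

**Theorem 3.** Suppose instead that $c(G)$ is the least cost of any route that collects each member before delivering that member. Let $\varepsilon\ge0$, let $L\ge2$ be an integer, and let $K\ge3\lceil12(1+\varepsilon)\rceil^{L^2}$. For every local, symmetric, acyclic and $\varepsilon$-balanced mechanism, some instance on a star network has a stable assignment of ratio at least $L/(24(1+\varepsilon)^2)$. For fixed $\varepsilon$, the worst-case ratio is therefore $\Omega(\sqrt{\log K})$.

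Both proofs are in the appendix.

**Remark.** For ordered rides and sufficiently large $K$, Theorems 1 and 2 show that the best ratio in this class of mechanisms is $\Theta(1/\varepsilon)$. Counting the fee as a social cost multiplies the upper bound by at most $1+\varepsilon$. Our proof gives $C_0<5\cdot10^{10}$, which we have not tried to optimize. It settles how the ratio depends on capacity, but at practical vehicle sizes the logarithmic bound in Theorem 1 is the stronger one.

## VI. Stable Assignment Algorithm

Order all groups by $\varphi$, breaking ties in a fixed way. The commuters then repeat the following round until all are assigned.

1. Each unassigned commuter names the first group in this order that contains that commuter and consists of unassigned commuters.
2. Every group named by all of its members is formed.

**Theorem 4.** Under the fee mechanism, this procedure reaches a stable assignment within $|\mathcal N|$ rounds.

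*Proof.* The first available group is named by all its members, so every round forms a group. Given any group $T$, consider a member of $T$ who is assigned earliest. In that round $T$ was still available, so this member pays no more than in $T$. Hence $T$ does not block. ∎

For fixed $K$, the procedure takes polynomial time. We make no such claim when $K$ is part of the input.

## VII. Conclusion

For ordered rides on two-way roads without time windows, the loss from decentralization need not grow with vehicle capacity. Fares within a factor $1+\varepsilon$ of equal or proportional shares make every stable assignment $O(1/\varepsilon)$-optimal. Among local, symmetric and acyclic mechanisms, this dependence is tight for large capacities, and neither the fee nor the restriction on routes can simply be dropped.

Our upper bound does not cover time windows, one-way roads, or the egalitarian and segment-based rules of [1]. Our lower bounds do not exclude a budget-balanced mechanism that has cyclic preferences and still guarantees stability. A simpler fee with a practical constant, tested on trip data, is also left for future work.

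## Appendix

**Proof of Theorems 2 and 3.** Both constructions use $M$ types of trips, each of standalone cost $1$. Any two types are exchanged by a symmetry of the network and can be served together at cost at most $g$, where $1\le g\le3$. We first argue from these properties alone.

*Step 1: Payments within a group are nearly equal.* Let $3/K\le x\le1/4$. We claim that if a member $i$ of a group $G$ pays at most $x$, then every member $j$ pays at most $(1+\varepsilon)(1+4x)x$.

If $i$ and $j$ have the same type, this follows from symmetry. Otherwise let $\gamma\in[1,3]$ be the cost of serving their two types, and let $m$ be the largest integer with $\gamma/(2m)>x$. Then $2\le2m\le K$, and
$$\frac{\gamma}{2m}\le\frac{x}{1-2x}\le(1+4x)x.$$
Enlarge the instance so that it has a group $H$ with $m$ commuters of each of the two types, including $i$ and $j$. By locality, the payments in $G$ are unchanged. By symmetry, all members of $H$ pay the same amount $\pi$, and $x<\pi\le(1+\varepsilon)(1+4x)x$. Commuter $i$ strictly prefers $G$ to $H$, so acyclicity forces $p_j(G)\le\pi$.

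*Step 2: A stable assignment of short rides.* Take an integer $b\ge4(1+\varepsilon)g$ with $K\ge3b^M$. Start with $b^h$ commuters of type $h$, for $h=1,\dots,M$. They all fit in one vehicle.

Let $U$ be the current population, and let $m$ be the size of its largest type, so that $|U|\le(1+2/b)m$. By acyclicity, some group $G\subseteq U$ has no member who strictly prefers another group in $U$. Choose $j\in G$ who pays at least $c(G)/|G|$.

The group consisting of $j$ and the whole largest type costs at most $g$. One of its members therefore pays at most $x=(1+\varepsilon)g/m$, and $3/K\le x\le1/4$. Step 1 bounds the payment of $j$ in that group, and hence in $G$. It follows that
$$c(G)\le\Lambda:=(1+\varepsilon)^2g\Big(1+\frac{4(1+\varepsilon)g}{b}\Big)\Big(1+\frac2b\Big).$$

Keep $G$, delete all other commuters of the types present in $G$, and repeat with the remaining types. The final instance consists of the kept commuters, and every type occurs in it.

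The kept groups form a stable assignment. Given a group $T$, consider the first kept group that meets it. At that stage $T\subseteq U$, so a common member does not strictly prefer $T$. By locality, the deletions have changed no payments.

*Step 3: Theorem 2.* Use the star of the example in Sec. IV, with $g=1+1/M$ and $b=16M$. Then
$$\Lambda\le(1+1/M)^5\le1+31/M.$$
A group with $h$ types costs $1+(h-1)/M$, so each kept group contains at most $32$ types. The stable assignment costs at least $M/32$, while a single vehicle serves everyone at cost below $2$.

*Step 4: Theorem 3.* Use a star with $2L$ leaves at mutual distance $1$. Let $L$ leaves be sources and the other $L$ be destinations, and take all $M=L^2$ trip types. With $g=3$ and $b=\lceil12(1+\varepsilon)\rceil$, we have $\Lambda\le12(1+\varepsilon)^2$.

A kept group of cost $z\ge1$ visits at most $z+1$ leaves. It therefore contains at most $(z+1)^2/4\le z^2\le\Lambda z$ types. The stable assignment thus costs at least $L^2/\Lambda$. One vehicle that visits all sources and then all destinations costs $2L-1$. ∎
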